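\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\GG}{\mathbb G}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Rc}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{span}

\title[Wrap-Around Decimation on Finite Frames]{Wrap-Around Decimation on Finite Frames: A Sharp Threshold for the Register Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lin's adapted decimation compresses the $r$-th order $\Sigma\Delta$ quantization of a unitarily generated frame of $\CC^k$ into $\eta$ outputs, one per block of $\rho$ samples. It has error $O(\rho^{-r})$ and uses registers of about $r\log_2\rho$ bits. We ask how short the registers can be if they may overflow. Fix $\eta$ and a frame satisfying Lin's hypotheses, with eigenvalues distinct modulo $\eta$, and drop the $r-1$ start-up outputs. We prove a sharp threshold at $(\kappa+o(1))r\log_2\rho$ bits, where $\kappa$ depends on the arithmetic of the eigenvalues modulo $\eta$. Above it, overflow loses nothing. Below it, every stable quantizer and every decoder have error bounded away from zero on half of the unit ball. If the registers are read more often, every error exponent below the entropy limit $1/(2k)$ is attained with $O(\log\log\rho)$-bit registers read at equally spaced times, and with registers of bounded length read at times chosen for the frame.
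\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A $\Sigma\Delta$ converter achieves high accuracy by taking many samples and quantizing each of them coarsely. Its long output is then shortened by decimation: a moving average of length $\rho$ is applied $r$ times, and one value in every $\rho$ is kept. For bandlimited functions, Daubechies and Saab \cite{DS} proved that this preserves the accuracy of a stable $r$-th order scheme, so that the error is exponentially small in the number of stored bits.

Lin \cite{Lin1,Lin2} carried this result over to finite frames. In \cite{Lin2}, a vector $x\in\CC^k$ is sampled by a unitarily generated frame with $m=\eta\rho$ elements, where $\eta\geq3rk$. \emph{Adapted decimation} turns the $m$ quantized samples into $\eta$ numbers, from which $x$ is recovered with error $\Ec=O(\rho^{-r})$. In terms of the number $\Rc$ of stored bits,
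\begin{equation}\label{lin}
\Ec\leq C\,2^{-\Rc/(2\eta)}.
\end{equation}

\subsection{Motivation}
There are two costs that one may try to reduce. The first is storage. Comparing volumes shows that every $\Rc$-bit code for the unit ball of $\CC^k$ has worst-case error at least
\begin{equation}\label{entropy}
2^{-\Rc/(2k)}.
\end{equation}
The second is the length of the numbers being computed. A decimator runs $r$ accumulators at the full sampling rate, and its outputs are integers of size $\rho^r$. The standard design rule, due to Hogenauer \cite{Hog}, is to use registers that can hold the whole output range, which takes $r\log_2\rho+O(1)$ bits.

The gap between \eqref{lin} and \eqref{entropy} is easy to close by itself, since one can keep only the last $k$ outputs. This does nothing for the registers. Here we remove the \emph{leading digits} of the outputs instead. Those digits never need to be computed: one uses short registers and lets them overflow. Both costs then fall together, and the question is how far this can go.

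\subsection{Results and Outline}
Theorem \ref{main} answers the question for fixed $\eta$, for the frames of \cite{Lin2} whose eigenvalues are distinct modulo $\eta$, when the $r-1$ start-up outputs are dropped. Asymptotically, a fraction $\kappa$ of the digits is necessary and sufficient. For $r\leq2$, and for every $r$ under a condition on $\eta$, the number $\kappa$ is the largest proportion of a Galois orbit of roots of unity that is occupied by the frequencies of the frame. In these cases, removing a bounded number of bits takes the error from $O(\rho^{-r})$ to a positive constant. The lower bound holds for every stable quantizer and every decoder.

Two constructions then show what more frequent reading achieves. Both come arbitrarily close to the exponent in \eqref{entropy}. Theorem \ref{loglog} lets $\eta$ grow slowly and uses registers of $O(\log\log\rho)$ bits. Theorem \ref{bounded} adds $O(\log m)$ reading times, chosen for the frame, and uses registers of bounded length. Throughout, the counter that triggers the readings is not counted among the registers.

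Section \ref{prelim} contains preliminaries and a discussion of earlier work. The results are stated in Section \ref{contrib} and proved in Section \ref{proofs}.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}
Let $\Bc$ be the closed unit ball of $\CC^k$, and let $E\in\CC^{m\times k}$ be an analysis operator with rows of norm at most $1$. The alphabet is $\mathcal A=\mathcal A_0+\imath\mathcal A_0$, where $\mathcal A_0=\{(2j+1)\delta/2:-L\leq j<L\}$. Sequences are taken to vanish at indices $n\leq0$, and $(\Delta u)_n=u_n-u_{n-1}$.

\begin{definition}
A \emph{$K$-stable scheme of order $r$} is a measurable map $x\mapsto q$ from $\Bc$ to $\mathcal A^m$ such that
\[
Ex-q=\Delta^ru,\qquad\|u\|_\infty\leq K.
\]
\end{definition}

Such schemes exist with $K$ independent of $m$ whenever the largest element of $\mathcal A_0$ exceeds $1$ \cite{DD}. We use no other property of the quantizer. The decimator works with the labels of the levels, which lie in $\GG=\ZZ[\imath]$:
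\begin{equation}\label{labels}
a=\delta^{-1}q-\tfrac{1+\imath}{2}\mathbf 1
=\delta^{-1}Ex-\tfrac{1+\imath}{2}\mathbf 1-\delta^{-1}\Delta^ru\in\GG^m.
\end{equation}

\subsection{Unitarily Generated Frames}
Let $\Omega\in\CC^{k\times k}$ be Hermitian, with eigenvalues $\lambda_s$ and orthonormal eigenvectors $v_s$, and let $\phi_0$ be a unit vector. The unitarily generated frame consists of $\phi_n=e^{2\pi\imath\Omega n/m}\phi_0$, $1\leq n\leq m$. Its analysis operator $\Phi$ satisfies
\begin{equation}\label{samples}
(\Phi x)_n=\sum_{s=1}^k\langle x,v_s\rangle\overline{\langle\phi_0,v_s\rangle}\,e^{-2\pi\imath\lambda_sn/m}.
\end{equation}
We refer to the following hypotheses as (H):
\begin{itemize}
\item $m=\eta\rho$ with positive integers $\rho$ and $\eta\geq3rk$;
\item the $\lambda_s$ are nonzero integers in $[-\eta/2,\eta/2]$, distinct modulo $\eta$;
\item $C_{\phi_0}=\min_s|\langle\phi_0,v_s\rangle|^2>0$.
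\end{itemize}
These are the hypotheses of \cite{Lin2} with distinctness added. This excludes only repeated eigenvalues, for which $\Phi$ is not injective, and the pair $\pm\eta/2$.

\subsection{Two Results on Lattice Points}
A subspace of $\CC^w$ is \emph{rational} if it is spanned by vectors in $\GG^w$. If $T$ is rational, then the orthogonal projection of $\GG^w$ onto $T^\perp$ is discrete.

\begin{theorem}[Minkowski's Second Theorem, {\cite[Ch.~VIII]{Cas}}]\label{mink}
Let $\Lambda$ be a full-rank lattice and $Q$ a symmetric convex body in $\RR^n$. Let $\mu_j$ be the least $\mu$ such that $\mu Q$ contains $j$ linearly independent points of $\Lambda$. Then $\mu_1\cdots\mu_n\vol(Q)\leq2^n\det\Lambda$.
\end{theorem}

\begin{theorem}[Schmidt's Subspace Theorem, {\cite[Ch.~VI]{Sch}}]\label{subspace}
Let $L_1,\dots,L_n$ be linearly independent linear forms in $n$ variables with algebraic coefficients, and let $\epsilon>0$. The nonzero $h\in\ZZ^n$ with $|L_1(h)\cdots L_n(h)|<\|h\|^{-\epsilon}$ lie in finitely many proper subspaces of $\QQ^n$.
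\end{theorem}

\subsection{Perspective and Prior Works}

\subsubsection{Decimation}
Iwen and Saab \cite{IS} obtained exponential error decay for finite frames by applying random matrices to $\Delta^{-r}q$. Their encoders, like those of \cite{DS,Lin1,Lin2}, compute integers whose size is a power of the oversampling ratio. Hogenauer \cite{Hog} observed that the accumulators of a decimator may overflow, provided that the modulus exceeds the range of the final output. Our encoder is his circuit, run with a modulus below that range.

\subsubsection{Recovery from Residues}
Recovering redundant data from its residues is an established idea. Boufounos \cite{Bou} used periodic quantizers on randomized measurements. Ordentlich and Erez \cite{OE}, and Ordentlich et al.\ \cite{Ord}, undo the reduction by integer combinations or by linear prediction, with high probability under statistical models. Bhandari, Krahmer, and Raskar \cite{BKR} give deterministic sufficient conditions for bandlimited functions, using finite differences. Zhang et al.\ \cite{Zha} relate noiseless identifiability from folded Fourier measurements to the factorization of $X^n-1$. Modular counters have also been used to save memory in statistical estimation \cite{WWD}. To our knowledge, these works give no matching upper and lower bounds on the modulus in the setting of Theorem \ref{main}.

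\subsubsection{Sources of the Methods}
That rational subspaces govern the approximation of an algebraic subspace is due to Schmidt \cite{Sch}. Lemma \ref{dio} is an instance of this principle and of Liouville's norm argument, and we include its derivation. The exchange step in Section \ref{pfbounded} is the one that Awerbuch and Kleinberg \cite{AK} use to construct barycentric spanners.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$: the Euclidean norm. Logarithms are to base $2$, and dimensions are complex unless stated otherwise.
\item $D_\rho$: the sub-sampling matrix, $(D_\rho a)_l=a_{l\rho}$.
\item $w=\eta-r+1$: the number of stored outputs. The coordinates of $\CC^w$ are indexed by $l=r,\dots,\eta$.
\item $\omega_s=e^{-2\pi\imath\lambda_s/\eta}$: distinct $\eta$-th roots of unity, none equal to $1$.
\item $b_\omega=(\omega^l)_{l=r}^\eta$, and $W=\Span\{b_{\omega_1},\dots,b_{\omega_k}\}\subset\CC^w$.
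\item $c,C$: positive constants that may change from line to line. In Theorem \ref{main} and its proof they depend only on $r,\eta,\Omega,\phi_0,\delta,K,\epsilon$.
\end{itemize}

\section{Contributions}\label{contrib}

\subsection{Past Result: Adapted Decimation}
In the form given in \cite[Section 4]{Lin2}, the adapted decimation operator is
\[
A_r=\rho^{-r}\Delta^rD_\rho\Delta^{-r}.
\]

\begin{theorem}[Adapted Decimation, \cite{Lin2}]
Assume \textup{(H)}, and let $q$ come from a $K$-stable scheme of order $r$. Then $A_r\Phi$ has rank $k$, and
\[
\|x-(A_r\Phi)^\dagger A_rq\|\leq CK\rho^{-r}
\]
with $C$ independent of $\rho$. The vector $A_rq$ can be stored in $2\eta r\log(2m)+2\eta\log(2L)$ bits.
\end{theorem}

\subsection{Main Result: Wrap-Around Decimation}

\begin{definition}[Wrap-Around Decimation]
For an integer $p\geq2$, wrap-around decimation stores the residue modulo $p$ of
\[
z=z(x)=\big((\Delta^rD_\rho\Delta^{-r}a)_l\big)_{l=r}^{\eta}\in\GG^w.
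\]
The \emph{register length} is $\log p$, and the number of stored bits is $\Rc=2w\log p$. A \emph{decoder} is any map from the stored data to $\CC^k$.
\end{definition}

Only additions and subtractions occur, so all of them can be done modulo $p$. The omitted entries $l<r$ are the \emph{start-up outputs}, produced before $r$ full blocks have entered the filter.

The threshold is governed by
\begin{equation}\label{kappa}
\kappa=\max\left\{\frac{\dim(W\cap T)}{\dim T}:\ T\subset\CC^w\text{ rational and nonzero}\right\}\in\Big[\frac kw,1\Big].
\end{equation}
To compute it, let $O_1,O_2,\dots$ be the Galois orbits over $\QQ(\imath)$ that meet $\{\omega_1,\dots,\omega_k\}$. Suppose that $O_\nu$ has $d_\nu$ elements and contains $k_\nu$ of the $\omega_s$, and set
\[
d=\sum_\nu d_\nu,\qquad\kappa_0=\max_\nu\frac{k_\nu}{d_\nu}.
\]
The orbit of a root of unity of order $n$ has $\varphi(n)/2$ elements if $4\mid n$, and $\varphi(n)$ otherwise, where $\varphi$ is Euler's function. We call $\epsilon$ \emph{admissible} if $\epsilon>0$, or if $\epsilon=0$ and $d\leq w$.

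\begin{theorem}\label{main}
Assume \textup{(H)} with $\eta$ fixed, and let $\epsilon$ be admissible. There are $c,C>0$, independent of $\rho$ and $p$, such that the following hold for every $K$-stable scheme of order $r$.
\begin{itemize}
\item[(a)] {\bf Recovery above the threshold:} If $p\geq C\rho^{r\kappa+\epsilon}$, then $z$ can be recovered from its residue, and a decoder that does not depend on the scheme achieves
\begin{equation}\label{error}
\|x-\tilde x\|\leq\frac{2\pi^rK}{\sqrt{C_{\phi_0}}}\,\frac1{\rho^r}\qquad\text{for all }x\in\Bc.
\end{equation}
If the start-up residues are also stored, all of $A_rq$ is recovered.
\item[(b)] {\bf Failure below the threshold:} If $p\leq c\rho^{r\kappa-\epsilon}$, then every decoder has error at least $c$ on at least half of the volume of $\Bc$.
\item[(c)] {\bf Value of the threshold:} If $d\leq w$, then $\kappa=\kappa_0$. Otherwise $d-w\leq r-2$, and
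\[
\frac1{\kappa_0}-(d-w)\leq\frac1\kappa\leq\frac1{\kappa_0}.
\]
\item[(d)] {\bf Data storage:} For all $\rho$ and $p$, every decoder has worst-case error at least
\[
c\,p^{-1/\kappa}=c\,2^{-\Rc/(2w\kappa)}.
\]
If the start-up residues are also stored, the worst-case error is at least $c\,p^{-1/\kappa-(r-1)}$.
\end{itemize}
\end{theorem}

By (a) and (d), the best exponent for wrap-around decimation is $1/(2w\kappa)$, up to an arbitrarily small loss when $d>w$. The condition $d\leq w$ always holds for $r\leq2$, since $1$ lies in no $O_\nu$. It also holds when $r\mid\eta$ and $\max_s|\lambda_s|<\eta/r$, since then no $r$-th root of unity lies in any $O_\nu$.

\begin{remark}[More Outputs Can Be Worse]
Take $k=1$ and $r=2$. Hogenauer's rule asks for $2\log\rho+O(1)$ bits. Theorem \ref{main} gives the following thresholds, each up to $O(1)$.
\[
\begin{array}{c|c|c|c}
\lambda_1&\eta&\kappa&\text{register length}\\\hline
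1&11&1/10&\frac15\log\rho\\
1&12&1/2&\log\rho\\
3&12&1&2\log\rho
\end{array}
\]
The first line meets \eqref{entropy} up to a constant factor. In the second, $\omega_1^2+\imath\omega_1-1=0$. Thus two consecutive residues determine the next one up to boundedly many choices, and all but two outputs are nearly useless. In the third line, only $O(1)$ bits can be saved.
\end{remark}

\subsection{Shorter Registers through More Readings}
Large orbits make $\kappa_0$ small. The next result exploits this with constants that are uniform in $\eta$.

\begin{theorem}[Equally Spaced Readings]\label{loglog}
Consider $K$-stable schemes of order $r$.
\begin{itemize}
\item[(a)] Assume \textup{(H)} with $\eta=\ell^2$, where $\ell\geq\max(5,r)$ is a prime dividing no $\lambda_s$. If
\begin{equation}\label{explicit}
p>C_1\ell\,(\ell\rho^r)^{k/(\ell^2-\ell)},\qquad C_1=\frac{2+2^{r+2}\sqrt r\,K}{\delta},
\end{equation}
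then $z$ can be recovered from its residue, and \eqref{error} holds.
\item[(b)] Fix $\Omega$ with distinct nonzero integer eigenvalues, $\phi_0$ with $C_{\phi_0}>0$, and $0<\epsilon<1$. For all large $\rho$ there are $\eta$ and a power of two $p$ such that wrap-around decimation with $m=\eta\rho$ has worst-case error $\Ec$ with
\[
\log p=O(\log\log\rho),\qquad\Ec=O(\rho^{-r}),\qquad\Ec\leq2^{-(1-\epsilon)\Rc/(2k)}.
\]
The choice of $\eta$ and $p$ depends on the frame only through $k$.
\end{itemize}
\end{theorem}

If the reading times may depend on the frame, then the registers need not grow at all. The first part of the next theorem does not require a unitarily generated frame.

\begin{theorem}[Registers of Bounded Length]\label{bounded}
Let $E\in\CC^{m\times k}$ have rows of norm at most $1$. Set $p_0=2^{r+2}k\max(K,1)/\delta$, and let $p\geq2p_0$.
\begin{itemize}
\item[(a)] There is a set $\Nc\subset\{1,\dots,m\}$ with
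\[
|\Nc|\leq\frac{kr\log m}{\log(p/p_0)}
\]
such that, for every $K$-stable scheme of order $r$ and every $x\in\Bc$, each entry $(\Delta^{-r}a)_n$ can be recovered from its own residue modulo $p$ and the residues at the earlier times in $\Nc$.
\item[(b)] Let $E=\Phi$ satisfy \textup{(H)} with $\eta$ fixed. Let $0<\epsilon<1$, and fix a power of two $p\geq\max(2p_0,p_0^{1/\epsilon})$. Then $A_rq$ can be recovered from $\Rc=2(|\Nc|+\eta)\log p$ bits of residues, \eqref{error} holds, and the worst-case error is at most $C2^{-(1-\epsilon)\Rc/(2k)}$, with $C$ independent of $\rho$.
\end{itemize}
\end{theorem}

\begin{remark}[Limits of the Results]
Suppose that $r\geq2$ and the start-up residues are stored. By Theorem \ref{main}, the fraction of digits needed for error $O(\rho^{-r})$ lies between $\kappa/(1+(r-1)\kappa)$ and $\kappa$, and we do not determine it. We also do not know whether $O(\log m)$ equally spaced readings of bounded registers can suffice. Finally, when $d>w$, the constants in Theorem \ref{main}(a) and (b) come from Theorem \ref{subspace} and are ineffective.
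\end{remark}

\section{Proof of Main Results}\label{proofs}

\subsection{Roadmap of the Proof}
In Section \ref{expansion} we show that, up to a known offset, $z$ has size $O(\rho^r)$ and lies within bounded distance of $W$. Two such vectors with the same residue differ by $ph$, where $h\in\GG^w$ satisfies
\[
\|h\|=O(\rho^r/p),\qquad\dist(h,W)=O(1/p).
\]
This leads to two questions:
\begin{itemize}
\item For which $p$ is $h=0$ the only such lattice point?
\item For smaller $p$, are these lattice points spread widely enough to confuse signals that are far apart?
\end{itemize}
After computing $\kappa$ in Section \ref{galois}, we answer them in Lemma \ref{dio} and Proposition \ref{cover}. The three theorems are proved in Sections \ref{pfmain}--\ref{pfbounded}.

\subsection{Expansion of the Decimated Samples}\label{expansion}
Set
\[
\tau=\frac{2^rK}{\delta},\qquad
\gamma=\frac1\delta\sqrt{\frac{2\eta C_{\phi_0}}3}\Big(\frac{2\rho}\pi\Big)^r.
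\]

\begin{lemma}\label{expand}
Assume \textup{(H)}. There are a linear bijection $\Psi:\CC^k\to W$ and a vector $z_0$, independent of $x$ and of the scheme, such that
\[
z(x)=z_0+\Psi x+e(x),\qquad\|e(x)\|_\infty\leq\tau.
\]
Here $\Psi x=\sum_sc_sb_{\omega_s}$ with $|c_s|\leq\rho^r\|x\|/\delta$, and $\|\Psi x\|\geq\gamma\|x\|$. The estimate $\tilde x=\Psi^\dagger(z-z_0)$ satisfies \eqref{error}.
\end{lemma}

\begin{proof}
Apply rows $r,\dots,\eta$ of $\Delta^rD_\rho\Delta^{-r}$ to the three terms in \eqref{labels}, and call the results $\Psi x$, $z_0$, and $e(x)$. The last consists of entries of $-\delta^{-1}\Delta^rD_\rho u$, which are bounded by $\tau$.

The matrix $\Delta^rD_\rho\Delta^{-r}$ acts by convolution with the coefficients of $(1+X+\dots+X^{\rho-1})^r$, followed by sub-sampling. For $l\geq r$, only positive indices enter the convolution. Hence \eqref{samples} gives $\Psi x=\sum_sc_sb_{\omega_s}$ with
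\[
c_s=\frac1\delta\langle x,v_s\rangle\overline{\langle\phi_0,v_s\rangle}\Big(\sum_{j=0}^{\rho-1}e^{2\pi\imath\lambda_sj/m}\Big)^r.
\]
The inner sum has modulus $|\sin(\pi\lambda_s/\eta)/\sin(\pi\lambda_s/m)|\in[2\rho/\pi,\rho]$, as in \cite{Lin1}. The sequences $(\omega_s^l)_{l=1}^\eta$ are orthogonal, and each omitted index contributes at most $k\sum_s|c_s|^2$ to the squared norm. Therefore
\[
\|\Psi x\|^2\geq\big(\eta-(r-1)k\big)\sum_s|c_s|^2\geq\gamma^2\|x\|^2.
\]
Finally, $\|x-\tilde x\|=\|\Psi^\dagger e(x)\|\leq\sqrt\eta\,\tau/\gamma$, which implies \eqref{error}.
\end{proof}

Thus $z\in z_0+\Kc$, where $\Kc$ is the symmetric convex body
\[
\Kc=\{\Psi x+e:\ x\in\Bc,\ \|e\|_\infty\leq\tau\}.
\]
Suppose that
\begin{equation}\label{criterion}
\tfrac2p\Kc\cap\GG^w=\{0\}.
\end{equation}
Then $z$ is the only lattice point of $z_0+\Kc$ in its residue class, so it can be recovered from its residue, and \eqref{error} follows.

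\subsection{Computation of $\kappa$}\label{galois}
Let $G$ be the Galois group of $\QQ(\imath,e^{2\pi\imath/\eta})$ over $\QQ(\imath)$, and let $O=\bigcup_\nu O_\nu$.

\begin{proposition}\label{value}
We have $\kappa\geq\kappa_0$. Moreover, every rational $T\subset\CC^w$ satisfies
\[
\dim(W\cap T)\leq\kappa_0\big(\dim T+\max(d-w,0)\big).
\]
\end{proposition}

\begin{proof}
The polynomial $\prod_{\omega\in O_\nu}(X-\omega)$ is monic with coefficients in $\GG$. The solutions of the corresponding linear recurrence have a basis of $\GG$-valued sequences, so $\Span\{b_\omega:\omega\in O_\nu\}$ is rational. It has dimension at most $d_\nu$ and meets $W$ in dimension at least $k_\nu$. Hence $\kappa\geq\kappa_0$.

For the second claim, extend each $b_\omega$, $\omega\in O$, to a geometric progression $b_\omega'$ of length $\max(w,d)$. These $d$ vectors are independent, and their span $S'$ is rational. Let $T'$ consist of the vectors in $S'$ whose first $w$ coordinates form a vector in $T$. Then $T'$ is rational, and
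\[
\dim T'\leq\dim T+\max(d-w,0).
\]
It meets $\Span\{b'_{\omega_s}\}_s$ in dimension $f=\dim(W\cap T)$. Automorphisms preserve ranks and fix a spanning set of $T'$, so $T'$ also meets $\Span\{b'_{\sigma\omega_s}\}_s$ in dimension $f$ for every $\sigma\in G$.

Choose $I\subset O$ with $|I|=\dim T'$ such that a vector in $T'$ is determined by its coefficients on $b'_\omega$, $\omega\in I$. Then
\[
f\leq|I\cap\{\sigma\omega_1,\dots,\sigma\omega_k\}|\qquad(\sigma\in G).
\]
A given $\omega\in O_\nu$ belongs to $\{\sigma\omega_1,\dots,\sigma\omega_k\}$ for a proportion $k_\nu/d_\nu$ of the elements of $G$. Averaging over $G$ gives $f\leq\kappa_0|I|$.
\end{proof}

\subsection{Distance Estimate}

\begin{lemma}\label{dio}
For admissible $\epsilon$ there is $c>0$ such that every nonzero $h\in\GG^w$ satisfies
\[
\|h\|^{\kappa+\epsilon}\dist(h,W)^{1-\kappa}\geq c,
\]
where the second factor is read as $1$ if $\kappa=1$.
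\end{lemma}

\begin{proof}
The case $\kappa=1$ is trivial, so let $\kappa<1$. Then $W$ contains no rational line, and $\theta=\dist(h,W)$ satisfies $0<\theta\leq\|h\|$. In particular, $\|h\|^\alpha\theta^{1-\alpha}$ is nondecreasing in $\alpha$.

\emph{The case $\epsilon=0$ and $d\leq w$.} The vectors $b_\omega$, $\omega\in O$, form a basis of a rational subspace $S\supset W$. Lattice points outside $S$ are at distance at least a positive constant from $S$, and the claim is clear for them. Otherwise, write $h=\sum_{\omega\in O}c_\omega b_\omega$.

By Cramer's rule, the $c_\omega$ are fixed linear forms in $h$ with coefficients in $\QQ(\imath,e^{2\pi\imath/\eta})$. So there is a positive integer $N$, independent of $h$, for which all $Nc_\omega$ are algebraic integers. Uniqueness of the expansion gives $\sigma(c_\omega)=c_{\sigma\omega}$ for $\sigma\in G$. Choose an orbit $O_\nu$ on which the coefficients do not vanish. Then $\prod_{\omega\in O_\nu}Nc_\omega$ is a nonzero element of $\GG$.

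Every $c_\omega$ is at most $C\|h\|$ in modulus. If $\omega$ is none of the $\omega_s$, then the form $c_\omega$ vanishes on $W$, so $|c_\omega|\leq C\theta$. Hence
\[
c\leq\|h\|^{k_\nu}\theta^{d_\nu-k_\nu}\leq\big(\|h\|^\kappa\theta^{1-\kappa}\big)^{d_\nu}.
\]

\emph{The case $\epsilon>0$.} As $\theta>0$, it suffices to show that
\begin{equation}\label{except}
\|h\|^\kappa\theta^{1-\kappa}<\|h\|^{-\epsilon}
\end{equation}
has finitely many solutions. Suppose not, and identify $\GG^w$ with $\ZZ^{2w}$. Among real subspaces that are spanned by lattice points and contain infinitely many solutions, let $S$ have the least real dimension $n$. Let $j$ be the real dimension of $V=W\cap S$.

The complex subspaces $S+\imath S$ and $S\cap\imath S$ are rational, and their real dimensions add up to $2n$. They contain the subspaces $V+\imath V$ and $V\cap\imath V$ of $W$, whose real dimensions add up to $2j$. By \eqref{kappa}, $j\leq\kappa n$.

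Take a basis of $S\cap\ZZ^{2w}$ as coordinates on $S$. Since $V$ is defined over the real algebraic numbers, there are independent forms $L_1,\dots,L_n$ on $S$ with algebraic coefficients, of which $n-j$ vanish on $V$. Those $n-j$ forms are bounded by $C\dist(\cdot,W)$, because this is a seminorm on $S$ with kernel $V$. Thus the solutions of \eqref{except} in $S$ satisfy
\[
|L_1(h)\cdots L_n(h)|\leq C\|h\|^j\theta^{n-j}\leq C\|h\|^{-\epsilon n}.
\]
By Theorem \ref{subspace} with $\epsilon/2$, all but finitely many of them lie in finitely many proper subspaces of $S$ spanned by lattice points. This contradicts the choice of $S$.
\end{proof}

\subsection{Density of Aliases}
Fix a rational $T$ attaining the maximum in \eqref{kappa}, and set
\[
V=W\cap T,\qquad t=\dim T,\qquad f=\dim V=\kappa t\geq1,\qquad\Lambda=T\cap\GG^w.
\]
None of these depends on $\rho$. We show that, for small $p$, every point of $V$ is near a point of $V$ that almost vanishes modulo $p$.

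\begin{proposition}\label{cover}
For admissible $\epsilon$ there is $c_0\in(0,1]$ with the following property. If $X\geq1$ and $p\leq c_0X^{\kappa-\epsilon}$, then for every $\xi\in V$ there are $\xi'\in V$ and $h\in\GG^w$ with
\[
\|\xi'-\xi\|\leq X,\qquad\|\xi'-ph\|\leq1.
\]
\end{proposition}

\begin{proof}
Let $\Theta=X^\kappa/p\geq1$, and consider
\[
Q=\{\xi_1+\xi_2:\ \xi_1\in V,\ \|\xi_1\|\leq X/p,\ \ \xi_2\in T\cap V^\perp,\ \|\xi_2\|\leq1/p\}.
\]
Its volume in $T\cong\RR^{2t}$ is a constant multiple of $X^{2f}p^{-2t}=\Theta^{2t}$. By Theorem \ref{mink}, its successive minima with respect to $\Lambda$ satisfy
\begin{equation}\label{minima}
\mu_1^{2t-1}\mu_{2t}\leq C\Theta^{-2t}.
\end{equation}
In particular, $\mu_1\leq C$. A nonzero $h\in\Lambda\cap\mu_1Q$ has $\|h\|\leq2\mu_1X/p\leq CX$ and $\dist(h,W)\leq\mu_1/p$. Lemma \ref{dio}, applied with $\epsilon/(2t)$, gives
\[
\mu_1\geq cX^{-\epsilon/(2t)}\Theta^{-1}.
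\]
Inserting this in \eqref{minima} yields $\mu_{2t}\leq CX^\epsilon/\Theta\leq Cc_0$, with $C$ independent of $c_0$. Choose $c_0$ so that $t\mu_{2t}\leq1$.

Expand $\xi/p$ in $2t$ lattice vectors from $\mu_{2t}Q$ that are independent over $\RR$, and round the coefficients to the nearest integers. This gives $h\in\Lambda$ with $\xi/p-h\in t\mu_{2t}Q\subset Q$. Write $\xi/p-h=\xi_1+\xi_2$ as in the definition of $Q$, and take $\xi'=\xi-p\xi_1$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

\begin{proof}
(a) A nonzero $h\in\frac2p\Kc\cap\GG^w$ has $\|h\|\leq C\rho^r/p$ and $\dist(h,W)\leq C/p$. Lemma \ref{dio}, applied with $\epsilon/r$, then gives $p\leq C\rho^{r\kappa+\epsilon}$. For larger $p$, \eqref{criterion} holds, so $z$ is recovered and \eqref{error} follows.

Each start-up row of $\rho^rA_r$ has $\ell^1$-norm at most $\rho^r$. Replacing $x$ by $\tilde x$ and $u$ by $0$ in \eqref{labels} therefore predicts each start-up output to within $\tau+\rho^r\|x-\tilde x\|/\delta$. This is bounded independently of $\rho$, so it is less than $p/2$ after enlarging $C$. The residue then determines the output.

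(b) Set
\[
J_0=\lceil2\tau+3\rceil^{2w},\qquad J=2\cdot4^kJ_0,\qquad X=\frac{\gamma}{8J}.
\]
Then $X$ is a constant multiple of $\rho^r$. If $2\leq p\leq c\rho^{r\kappa-\epsilon}$ and $c$ is small enough, then $X\geq1$ and Proposition \ref{cover} applies with $\epsilon/r$.

Take a unit vector $x_0\in\Psi^{-1}(V)$, and apply the proposition to $\xi=\Psi(jx_0/(2J))$ for $j=1,\dots,J$. Since $\|\Psi x\|\geq\gamma\|x\|$, we obtain $x_j\in\CC^k$ and $h_j\in\GG^w$ with
\[
\Big\|x_j-\frac{j}{2J}x_0\Big\|\leq\frac1{8J},\qquad\|\Psi x_j-ph_j\|\leq1.
\]
The $x_j$ lie in $\Bc$ and are at least $1/(4J)$ apart.

Fix a scheme and a decoder, and let $\mathcal G\subset\Bc$ be the set of signals decoded with error less than $1/(8J)$. Fix $x\in\CC^k$. Whenever $x+x_j\in\Bc$, Lemma \ref{expand} gives
\[
\|z(x+x_j)-ph_j-(z_0+\Psi x)\|_\infty\leq\tau+1.
\]
At most $J_0$ lattice points are this close to $z_0+\Psi x$. Hence the signals $x+x_j$ produce at most $J_0$ different residues. Two of them with the same residue cannot both lie in $\mathcal G$, since they are at least $1/(4J)$ apart.

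Thus each $x$ belongs to at most $J_0$ of the sets $\mathcal G-x_j$. All these sets lie in $2\Bc$, so $J\vol(\mathcal G)\leq J_04^k\vol(\Bc)$. That is, $\vol(\mathcal G)\leq\frac12\vol(\Bc)$.

(c) Apply Proposition \ref{value} to the maximizing $T$ and divide by $\kappa_0f$, recalling that $f\geq1$. Since $1\notin O$, we have $d\leq\eta-1$, and so $d-w\leq r-2$.

(d) Restrict $x$ to $\Bc\cap\Psi^{-1}(V)$, a unit ball of real dimension $2f$. Then $z(x)-z(0)$ is a lattice point within $2\tau\sqrt w$ of $T$. As $T$ is rational, such points lie in at most $C$ cosets of $\Lambda$. Each coset has at most $|\Lambda/p\Lambda|=p^{2t}$ residues. A decoder with worst-case error $\Ec$ therefore covers this ball by $Cp^{2t}$ balls of radius $\Ec$, and comparing volumes gives $\Ec\geq cp^{-t/f}=cp^{-1/\kappa}$. The start-up residues multiply the count by at most $p^{2(r-1)}$, and $(t+r-1)/f\leq1/\kappa+r-1$.
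\end{proof}

\subsection{Proof of Theorem \ref{loglog}}

\begin{proof}
(a) We verify \eqref{criterion}. Note that $C_1=2/\delta+4\sqrt r\,\tau$. The $\omega_s$ are primitive $\ell^2$-th roots of unity, and all $d=\ell^2-\ell$ such roots form one orbit over $\QQ(\imath)$. Also $d-k\geq4\eta/5-\eta/3\geq\eta/4$.

Suppose that $h\in\frac2p\Kc\cap\GG^w$ is nonzero. For $r\leq l\leq\eta$ we can write
\begin{equation}\label{split}
h_l=\sum_sc_s\omega_s^l+e_l,\qquad|c_s|\leq\frac{2\rho^r}{\delta p},\quad|e_l|\leq\frac{2\tau}p.
\end{equation}
We first fill in the missing indices $1,\dots,r-1$. Divide $\{1,\dots,\eta\}$ into classes modulo $\ell$. The sum of $\omega_s^l$ over each class is zero, and each class contains at most one missing index.

If a class has no missing index, the sum of $h_l$ over it is a Gaussian integer of modulus at most $2\tau\ell/p<1$, so it is zero. If a class has a missing index $l$, define $h_l\in\GG$ so that the sum over the class is zero, and define $e_l$ by the equation in \eqref{split}. Then $|e_l|\leq2\tau\ell/p$. The extended vector $e$ satisfies
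\[
\|e\|\leq\frac{2\tau}p\sqrt{\eta+(r-1)\ell^2}=\frac{2\tau\ell\sqrt r}p.
\]

Let $\hat h(\omega)=\sum_{l=1}^\eta h_l\omega^{-l}$ for $\omega^\eta=1$. Since all class sums vanish, $\hat h(\omega)=0$ when $\omega^\ell=1$. As $h\neq0$, it follows that $\hat h$ is nonzero at some primitive root. Its values at the primitive roots are conjugate algebraic integers, so their product is a nonzero element of $\GG$.

At the $k$ roots $\omega_s$,
\[
|\hat h(\omega_s)|\leq\eta|c_s|+\sqrt\eta\,\|e\|\leq C_1\ell^2\rho^r/p.
\]
At the other $d-k$ primitive roots, $\hat h=\hat e$. By Parseval's identity and the inequality of arithmetic and geometric means, the geometric mean of $|\hat h|$ over these roots is at most
\[
\sqrt{\eta/(d-k)}\,\|e\|\leq C_1\ell/p.
\]
Consequently $1\leq(C_1\ell/p)^d(\ell\rho^r)^k$, contradicting \eqref{explicit}.

(b) Let $Y=\epsilon\log\rho/\log\log\rho$. By Bertrand's postulate, for large $\rho$ there is a prime $\ell$ with $Y/4\leq\ell^2\leq Y$. With $\eta=\ell^2$, the hypotheses of (a) hold once $\rho$ is large. The least power of two satisfying \eqref{explicit} has
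\[
\log p\leq\frac{kr\log\rho}{\ell^2-\ell}+2\log\ell+O(1)=O(\log\log\rho).
\]
Hence
\[
\Rc\leq2\ell^2\log p\leq\frac{\ell}{\ell-1}2kr\log\rho+2Y\big(\log Y+O(1)\big)\leq\big(1+\epsilon+o(1)\big)2kr\log\rho.
\]
By \eqref{error}, $\Ec=O(\rho^{-r})$ with a constant independent of $\eta$. Since $(1-\epsilon)(1+\epsilon)<1$, we get $\Ec\leq2^{-(1-\epsilon)\Rc/(2k)}$ for large $\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{bounded}}\label{pfbounded}

\begin{proof}
(a) Set $\beta=\max(K,1)/\delta$ and $\Gamma=p/p_0\geq2$. Let $g_n$ be the $n$-th row of $\delta^{-1}\Delta^{-r}E$, so that $\|g_n\|\leq m^r/\delta$. By \eqref{labels}, there are known offsets $o_n$ with
\begin{equation}\label{state}
|(\Delta^{-r}a)_n-o_n-g_nx|\leq\beta.
\end{equation}

\emph{The reading times.} We maintain a basis $\psi_1,\dots,\psi_k$ of row vectors, starting from the rows of $\delta^{-1}I_k$. At time $n=1,\dots,m$, expand $g_n=\sum_i\alpha_i\psi_i$. If all $|\alpha_i|\leq\Gamma$, do nothing. Otherwise put $n$ in $\Nc$, and replace by $g_n$ one $\psi_i$ for which $|\alpha_i|>\Gamma$.

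Each replacement multiplies the modulus of the determinant of the basis by more than $\Gamma$. That modulus starts at $\delta^{-k}$, and by Hadamard's inequality it never exceeds $(m^r/\delta)^k$. Hence $\Gamma^{|\Nc|}\leq m^{rk}$, which is the stated bound.

\emph{The decoder.} We show by induction that, before time $n$, the decoder has
\begin{itemize}
\item an estimate of each current $\psi_ix$ with error at most $\beta$, and
\item an estimate $\hat g_j$ of $g_jx$ with error at most $k\Gamma\beta$, for each $j<n$.
\end{itemize}
At the start, all estimates can be taken to be zero, with $g_j=0$ for $j\leq0$. Define the prediction
\[
P_n=o_n-\sum_{j=1}^r(-1)^j\binom rj\hat g_{n-j}.
\]
The $r$-th difference of the sequence $(g_nx)_n$ is $\delta^{-1}Ex$, whose entries are bounded by $\beta$. Together with \eqref{state} and $k\Gamma\geq2$, this gives
\[
|(\Delta^{-r}a)_n-P_n|\leq(2^r-1)k\Gamma\beta+2\beta\leq2^rk\Gamma\beta=p/4.
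\]
Therefore $(\Delta^{-r}a)_n$ is determined by $P_n$ and its residue modulo $p$.

If $n\in\Nc$, this residue is stored. The decoder recovers $(\Delta^{-r}a)_n$, and \eqref{state} gives $g_nx$ to within $\beta$. This serves both as $\hat g_n$ and as the estimate for the new basis vector. If $n\notin\Nc$, the expansion $g_n=\sum_i\alpha_i\psi_i$ gives $\hat g_n$ with error at most $k\Gamma\beta$, without any reading. This completes the induction.

(b) Store the residues at the times in $\Nc$ and at $\rho,2\rho,\dots,\eta\rho$. By (a) we recover $D_\rho\Delta^{-r}a$, and hence $A_rq$ and $z$. Lemma \ref{expand} gives \eqref{error}. Since $\log(p/p_0)\geq(1-\epsilon)\log p$,
\[
\Rc\leq\frac{2kr\log m}{1-\epsilon}+2\eta\log p.
\]
As $\eta$ and $p$ are fixed, $\rho^{-r}\leq C2^{-(1-\epsilon)\Rc/(2k)}$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg, \emph{Online linear optimization and adaptive routing}, J. Comput. System Sci. \textbf{74} (2008), 97--114.

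\bibitem{BKR} A. Bhandari, F. Krahmer, and R. Raskar, \emph{On unlimited sampling and reconstruction}, IEEE Trans. Signal Process. \textbf{69} (2021), 3827--3839.

\bibitem{Bou} P. T. Boufounos, \emph{Universal rate-efficient scalar quantization}, IEEE Trans. Inform. Theory \textbf{58} (2012), 1861--1872.

\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math. \textbf{158} (2003), 679--710.

\bibitem{DS} I. Daubechies and R. Saab, \emph{A deterministic analysis of decimation for Sigma-Delta quantization of bandlimited functions}, arXiv:1506.00179 (2015).

\bibitem{Hog} E. B. Hogenauer, \emph{An economical class of digital filters for decimation and interpolation}, IEEE Trans. Acoust. Speech Signal Process. \textbf{29} (1981), 155--162.

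\bibitem{IS} M. Iwen and R. Saab, \emph{Near-optimal encoding for Sigma-Delta quantization of finite frame expansions}, arXiv:1307.2136 (2013).

\bibitem{Lin1} K.-C. Lin, \emph{Analysis of decimation on finite frames with Sigma-Delta quantization}, arXiv:1803.02921 (2018).

\bibitem{Lin2} K.-C. Lin, \emph{Adapted decimation on finite frames for arbitrary orders of Sigma-Delta quantization}, arXiv:1902.05976 (2019).

\bibitem{OE} O. Ordentlich and U. Erez, \emph{Integer-forcing source coding}, IEEE Trans. Inform. Theory \textbf{63} (2017), 1253--1269.

\bibitem{Ord} O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, \emph{A modulo-based architecture for analog-to-digital conversion}, IEEE J. Sel. Topics Signal Process. \textbf{12} (2018), 825--840.

\bibitem{Sch} W. M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Mathematics, vol. 785, Springer, 1980.

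\bibitem{WWD} Z. Wu, Z. Wang, and M. Deng, \emph{The cost of working memory in streaming mean estimation}, arXiv:2610.39540 (2026).

\bibitem{Zha} Q. Zhang, J. Zhu, et al., \emph{On the identifiability from modulo measurements under DFT sensing matrix}, arXiv preprint (2024).

\end{thebibliography}

\end{document}
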